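# Regret Analysis for Noisy Expected Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy expected improvement (NEI) is a standard acquisition function for Bayesian optimization with noisy observations. It measures improvement over the unknown true values at the evaluated inputs, and existing analyses of expected improvement do not cover it. This paper analyzes NEI when the objective follows a Gaussian process on $[0,1]^d$ with a squared exponential kernel or a Matérn kernel of smoothness $\nu>2$. First, we show that the cumulative regret is almost surely $O(\sqrt T\,\mathrm{polylog}\,T)$ whenever the maximizer is not a corner of the cube. Second, we show that the corners make the expected regret nearly as large as possible. In every dimension, the expected cumulative regret is at least $T/\mathrm{polylog}\,T$, and every recommendation based on the collected data has expected simple regret at least $1/\mathrm{polylog}\,T$. Hence, even with a correct prior, NEI needs $\exp(\varepsilon^{-\Omega(1)})$ evaluations to reach expected simple regret $\varepsilon$, whereas Thompson sampling needs polynomially many.

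## 1 Introduction

Bayesian optimization (BO) searches for the maximizer of an expensive function. It fits a Gaussian process (GP) to past evaluations and chooses the next input by maximizing an acquisition function. The best known acquisition function is expected improvement (EI) (Mockus et al., 1978). EI scores an input by its expected gain over the best value found so far, called the incumbent. With noisy observations, the incumbent is unknown.

Noisy expected improvement (NEI) (Letham et al., 2019) treats the incumbent as a random variable and averages over its posterior. It is a standard choice for noisy problems in the BoTorch library (Balandat et al., 2020; Ament et al., 2023). However, NEI is not a function of the posterior mean and variance at the candidate input, which is what most regret analyses use. It vanishes at every evaluated input, however uncertain the value there is. On a finite domain, it therefore becomes identically zero once each input has been evaluated. On a continuous domain, it can evaluate nearby inputs instead. To our knowledge, it has been open whether this suffices for a polynomial convergence rate.

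In this paper, we answer this question for the usual priors on $[0,1]^d$. If the maximizer is not a corner of the cube, NEI almost surely has cumulative regret $O(\sqrt T\,\mathrm{polylog}\,T)$. On the other hand, its expected simple regret is at least $1/\mathrm{polylog}\,T$, so no polynomial rate holds on average over the prior.

Both results have the same cause. NEI is rewarded for locating a peak, and it learns the height of the peak only as a by-product. A peak that can move in at least one coordinate is never located exactly, so NEI keeps evaluating around it. A peak at a corner is located as soon as the signs of the slopes are known. NEI then leaves it without having learned its height accurately.

Section 1.1 reviews earlier work. Sections 2 and 3 describe the setting and the algorithm. Section 4 shows where NEI evaluates (Section 4.1), the upper bounds (Section 4.2), and the lower bounds (Section 4.3). Section 5 concludes, and the appendices contain the complete proofs.

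### 1.1 Related Work

For noiseless EI, Vazquez and Bect (2010) prove consistency and Bull (2011) proves convergence rates. Bect et al. (2019) prove consistency of several one-step lookahead rules by a supermartingale argument, and Takeno (2026) studies regret guarantees for one-step lookahead BO. We use two ideas from this line of work: most queries lie close to an earlier query (Bull, 2011), and acquisition values telescope in expectation (Bect et al., 2019).

Under noise, EI has been analyzed with plug-in incumbents, such as the largest posterior mean (Wang and de Freitas, 2014; Tran-The et al., 2022; Wang et al., 2025), and with the maximum of a posterior sample (Takeno et al., 2025). Zhou et al. (2023) account for the uncertainty of the value at one selected incumbent input. These rules differ from NEI, which uses the joint posterior of all evaluated values.

Two negative results are close to ours. Ryzhov (2016) shows that plug-in EI on a finite domain evaluates each suboptimal input only logarithmically often. Liu (2026) gives an affine objective on which noiseless EI finds the maximum and yet has linear cumulative regret. Our lower bound instead concerns the average over a correctly specified prior, and it applies to simple regret.

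For GP-UCB, Iwazaki (2025) and Takeno and Iwazaki (2026) show high-probability bounds of order $\sqrt T\,\mathrm{polylog}\,T$, with constants that depend on the regularity of the sample path. We borrow their idea of bounding the information gain of Srinivas et al. (2010) on small balls around the maximizer. Scarlett (2018) shows an $\Omega(\sqrt T)$ lower bound on a conditional expected regret in one dimension. Thompson sampling has expected cumulative regret $O(T^{1-c})$, for some $c>0$, for all kernels considered here (Russo and Van Roy, 2014; Takeno et al., 2024).

## 2 Background

### 2.1 Bayesian Optimization

We maximize an unknown function $f$ over $\mathcal X=[0,1]^d$. A query $x_t$ returns $y_t=f(x_t)+\epsilon_t$, where the $\epsilon_t\sim\mathcal N(0,\sigma^2)$ are independent of each other and of $f$, and $\sigma>0$. Let $\mathcal D_t=\{(x_i,y_i)\}_{i\le t}$. We write $\Pr_t$, $\mathbb E_t$, and $\mathrm{sd}_t$ for probability, expectation, and standard deviation given $\mathcal D_t$. We also define
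$$\sigma_t(x)=\mathrm{sd}_t(f(x)),\qquad h_t(x)=\min_{|e|=1}\mathrm{sd}_t(\partial_ef(x)).$$

The $j$-th coordinate of $x$ is $x^{(j)}$, and $e_j$ is the $j$-th basis vector. A *face* of dimension $m$ is obtained by fixing $d-m$ coordinates to $0$ or $1$. The remaining coordinates are *free*. Thus $\mathcal X$ is the face of dimension $d$, and the *corners* are the faces of dimension $0$.

### 2.2 Regularity Assumptions

**Assumption 2.1.** The objective is $f\sim\mathcal{GP}(0,k)$ with $k(x,x)=1$. The kernel $k$ is squared exponential (SE) or Matérn with $\nu>2$, with any length scale $\ell>0$. The algorithm knows $k$ and $\sigma$.

This assumption is in force throughout. Let $\|f\|$ be the maximum over $\mathcal X$ of $|f|$, $|\nabla f|$, and the operator norm of $\nabla^2f$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$ on $\mathcal X$, and let $\phi(y)=\exp(-|y|^2/(2\ell^2))$. We use the following standard facts.

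**(F1)** Almost surely, $f\in C^2(\mathcal X)$, and $\Pr(\|f\|>u)\le C\exp(-cu^2)$ (Adler and Taylor, 2007). The vector $\nabla f(x)$ has a nondegenerate Gaussian law that does not depend on $x$. The maximizer $x^*$ is almost surely unique (Kim and Pollard, 1990, Lemma 2.6).

**(F2)** For the Matérn kernel, $\mathcal H$ is the Sobolev space $H^{\nu+d/2}(\mathcal X)$ with an equivalent norm (Wendland, 2005). For the SE kernel, the functions $\phi_n(y)=\phi(y)y^n/(\ell^{|n|}\sqrt{n!})$, $n\in\mathbb N_0^d$, form an orthonormal basis (Steinwart et al., 2006). In both cases, $\|b\|\le C\|b\|_{\mathcal H}$, and $P\phi\in\mathcal H$ for every polynomial $P$.

**(F3)** The support of the prior is the closure of $\mathcal H$ (Bogachev, 1998), which is all of $C^2(\mathcal X)$ by (F2). The posterior is Gaussian, and its Cameron–Martin norm is
$$\|b\|_t^2=\|b\|_{\mathcal H}^2+\sigma^{-2}\sum_{i\le t}b(x_i)^2 .$$
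Hence $\mathrm{sd}_t(\Psi f)=\max\{\Psi b:\|b\|_t\le1\}$ for every continuous linear functional $\Psi$ on $C^2(\mathcal X)$.

### 2.3 Regret

Let $r(x)=f(x^*)-f(x)$. The cumulative regret is $R_T=\sum_{t\le T}r(x_t)$. The simple regret of a $\mathcal D_T$-measurable recommendation $\hat x_T\in\mathcal X$ is $r(\hat x_T)$. We also consider the regret of the best query, $g_T=\min_{t\le T}r(x_t)$. Because of the noise, the user does not know which query attains $g_T$.

## 3 Algorithm

Let $M_t=\max_{i\le t}f(x_i)$ and $V_t(x)=(f(x)-M_t)_+$. The NEI acquisition function is
$$a_t(x)=\mathbb E_t[V_t(x)].$$
By the tower property, this is noiseless EI averaged over the posterior of $(f(x_1),\dots,f(x_t))$, as defined by Letham et al. (2019).

> **Algorithm 1: NEI**
>
> 1. Evaluate an arbitrary fixed input $x_1$.
> 2. For $t=1,2,\dots$, choose $x_{t+1}\in\arg\max_{x\in\mathcal X}a_t(x)$ and observe $y_{t+1}$.

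Ties are broken by any measurable function of $\mathcal D_t$. We assume that $a_t$ is computed and maximized exactly.

## 4 Regret Analysis

We first describe where NEI evaluates. We then derive the upper and lower bounds from this description.

Fix a sufficiently large horizon $T$, and set
$$L=\log T,\qquad \varepsilon_T=\exp(-L^{3/2}),\qquad A=8d+11,\qquad \rho_0=L^{-d-4},\qquad\rho_1=\rho_0^{11}.$$
Positive constants $c,C$ may depend on $d,k,\sigma$ and may change between lines. Exponents $p,p_0,p_1,\dots$ depend only on $d$. We write $U\lesssim U'$ if $U\le L^pU'$.

A *round* is an index $t\in\{1,\dots,T-1\}$, and its query is $x_{t+1}$. Let
$$\alpha_t=a_t(x_{t+1}),\qquad \delta_t=\min_{i\le t}|x_{t+1}-x_i| .$$

### 4.1 Location of the Queries

Let $\mathcal R_t$ be the set of functions $\tilde f$ with $\|\tilde f\|\le L$ for which each of
$$\tilde f(x_1),\dots,\tilde f(x_{t+1}),\quad\partial_1\tilde f(x_{t+1}),\dots,\partial_d\tilde f(x_{t+1})$$
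is within $L$ posterior standard deviations of its posterior mean given $\mathcal D_t$. Let
$$Q_t=\Big\{\tilde f\in\mathcal R_t:\tilde f(x_{t+1})>\max_{i\le t}\tilde f(x_i)\Big\}.$$
Both sets are determined by $\mathcal D_t$. Let $\mathcal G$ be the event that, in every round,
$$f\in\mathcal R_t,\qquad \mathbb E_t\big[2\|f\|\mathbf 1\{f\notin\mathcal R_t\}\big]\le\varepsilon_T,\qquad\alpha_t\ge T^{-A}.$$

**Lemma 4.1.** *The probability that $\mathcal G$ fails and $r(v)\ge1/T$ for every corner $v$ is at most $3/T$. On $\mathcal G$, every round satisfies*
$$\alpha_t\le L\delta_t\Pr\nolimits_t(Q_t)+\varepsilon_T,\qquad\delta_t\ge T^{-A-1},\tag{1}$$
$$r(x_{t+1})\le r(x_i)+2L\big(\sigma_t(x_i)+\sigma_t(x_{t+1})\big)\quad\text{for all }i\le t.\tag{2}$$

See Appendix A.1 for the proof. The next lemma says that an uncertain slope turns any chance of improvement into a comparable chance of a sizable improvement. For $w\in\mathcal W=[-\frac1{2d+2},\frac1{2d+2}]^{d+1}$, let $P_w(y)=1+w_0+\sum_jw_jy^{(j)}$. Note that $1/2\le P_w\le3/2$ on $\mathcal X$.

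**Lemma 4.2.** *Fix $\mathcal D_t$, $x\in\mathcal X$, $0<\lambda\le L^{-2}$, and $e\in\{\pm e_1,\dots,\pm e_d\}$ with $x+\lambda e\in\mathcal X$. Let $B=\{\|f\|\le L,\ f(x)>M_t\}$. Then*
$$\Pr\nolimits_t\big(B,\ \partial_ef(x)\ge\lambda/4\big)\le\lambda^{-21(d+1)}\alpha_t .$$
*Suppose in addition that some $b\in\mathcal H$ satisfies*
$$\max_{w\in\mathcal W}\|P_wb\|_t\le1/L,\quad\partial_eb(x)\ge\lambda,\quad|b(x)|\le\lambda^3,\quad b(v)\le\lambda^3\text{ at every corner }v.\tag{3}$$
*Then*
$$\Pr\nolimits_t\big(B,\ |\partial_ef(x)|\le\lambda/4\big)\le\lambda^{-21(d+1)}\alpha_t+\varepsilon_T .$$

See Appendix A.2 for the proof. A query very close to an earlier one can give only a tiny improvement. By Lemma 4.2, NEI makes such a query only near a stationary point or in order to approach the boundary.

**Lemma 4.3.** *There is an exponent $p_0$ such that the following holds on $\mathcal G$ for every $0<\rho\le\rho_0$. In all but at most $\rho^{-p_0}$ rounds, the query $x=x_{t+1}$ has both properties below.*

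*(a) If $x^{(j)}\in[\rho,1-\rho]$, then $|\partial_jf(x)|<\rho$.*

*(b) Let $x'$ be obtained from $x$ by rounding to $0$ or $1$ some coordinates $j$ with $|\partial_jf(x)|\ge\rho$. Suppose that $|x-x'|\le\rho^{10}$, and that $x'$ is a corner or is at distance at least $2\rho$ from all corners. Then $|x-x'|\le\rho^{-p_0}\delta_t^2$.*

See Appendix A.3 for the proof.

### 4.2 Almost Sure Regret Upper Bounds

**Theorem 4.1.** *There is an exponent $p$, depending only on $d$, such that the following holds almost surely for Algorithm 1. If $x^*$ lies in the relative interior of a face of dimension $m\ge1$, then*
$$R_T=O\big(\sqrt T\log^pT\big),\qquad g_T=O\big(T^{-\frac12-\frac2m}\log^pT\big).$$
*The implied constants are random and do not depend on $T$.*

*Proof sketch.* The complete proof is in Appendix B. By (2), we need a nearly optimal query with small posterior variance. Suppose that $n$ queries have regret of order $\rho^2$. Their typical spacing is $\rho n^{-1/m}$, and we show that this forces $\alpha_t\lesssim\rho^2n^{-1-2/m}$ in most of these rounds.

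When $\alpha_t$ is this small, no single query can have a large posterior probability of being the best one, since a nearby input would then have a larger acquisition value. The posterior of the best query is therefore spread over many queries. The variances at these queries have a small sum, so the variance at the best query is small. This gives $n\rho^4\lesssim(n\rho^4)^{1-1/(d+2)}$, and hence $n\lesssim\rho^{-4}$. ∎

Theorem 4.1 covers every maximizer other than the $2^d$ corners. Its first bound matches the best known order for GP-UCB up to logarithmic factors, although NEI has no exploration parameter. Its second bound shows that the quantity that NEI greedily reduces converges polynomially faster than $T^{-1/2}$.

### 4.3 Expected Regret Lower Bounds

The constants in Theorem 4.1 depend on the sample path. The next theorem shows that no comparable bound holds on average over the prior.

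**Theorem 4.2.** *For every $d\ge1$, there is an exponent $p$ such that, for all sufficiently large $T$, Algorithm 1 satisfies*
$$\inf_{\hat x_T}\mathbb E[r(\hat x_T)]\ge\frac1{\log^pT},\qquad\mathbb E[R_T]\ge\frac T{\log^pT}.$$
*The infimum is over all $\mathcal D_T$-measurable recommendations.*

*Proof sketch.* The complete proof is in Appendix C. With prior probability at least $c\Delta$, the function lies in a fixed regular class, and a corner is suboptimal by an amount of order $\Delta$. On this event, Lemma 4.3 shows that the queries concentrate at finitely many points away from that corner. The height of the corner relative to the maximum then keeps a posterior standard deviation of at least $1/\mathrm{polylog}\,T$, with a bound that does not involve $\Delta$. We choose $\Delta$ slightly smaller than this bound. ∎

Theorem 4.2 concerns the data that NEI collects, so changing the recommendation rule cannot repair it. It holds for every length scale and every positive noise level, including with the commonly used Matérn-$5/2$ kernel.

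## 5 Conclusion

We analyzed NEI under SE and Matérn priors on a cube. Its cumulative regret is almost surely at most of order $\sqrt T$, up to logarithmic factors, when the maximizer is not a corner. Near ties between a corner and another peak make its expected regret almost linear.

Several questions remain. We have not optimized the powers of $\log T$, and we do not prove an upper bound that matches Theorem 4.2. We also do not determine the almost sure rate when the maximizer is a corner. Finally, batch versions of NEI and estimated hyperparameters are outside our analysis.

## References

- Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry*. Springer.
- Ament, S., Daulton, S., Eriksson, D., Balandat, M., and Bakshy, E. (2023). Unexpected improvements to expected improvement for Bayesian optimization. *NeurIPS*.
- Balandat, M. et al. (2020). BoTorch: A framework for efficient Monte-Carlo Bayesian optimization. *NeurIPS*.
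- Bect, J., Bachoc, F., and Ginsbourger, D. (2019). A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli*.
- Bogachev, V. I. (1998). *Gaussian Measures*. AMS.
- Bull, A. D. (2011). Convergence rates of efficient global optimization algorithms. *JMLR*.
- Iwazaki, S. (2025). Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. *NeurIPS*.
- Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics*.
- Letham, B., Karrer, B., Ottoni, G., and Bakshy, E. (2019). Constrained Bayesian optimization with noisy experiments. *Bayesian Analysis*.
- Liu, Y. (2026). Bounded cumulative regret of GP-UCB at critical Matérn smoothness. arXiv:2612.50813.
- Mockus, J., Tiesis, V., and Žilinskas, A. (1978). The application of Bayesian methods for seeking the extremum. *Towards Global Optimization*, 2.
- Russo, D. and Van Roy, B. (2014). Learning to optimize via posterior sampling. *Mathematics of Operations Research*.
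- Ryzhov, I. O. (2016). On the convergence rates of expected improvement methods. *Operations Research*.
- Scarlett, J. (2018). Tight regret bounds for Bayesian optimization in one dimension. *ICML*.
- Srinivas, N., Krause, A., Kakade, S., and Seeger, M. (2010). Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*.
- Steinwart, I., Hush, D., and Scovel, C. (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*.
- Takeno, S. (2026). Towards regret guarantees for one-step lookahead Bayesian optimization. arXiv:2606.00956.
- Takeno, S., Inatsu, Y., Karasuyama, M., and Takeuchi, I. (2024). Posterior sampling-based Bayesian optimization with tighter Bayesian regret bounds. *ICML*.
- Takeno, S., Inatsu, Y., Karasuyama, M., and Takeuchi, I. (2025). Regret analysis of posterior sampling-based expected improvement for Bayesian optimization. *TMLR*.
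- Takeno, S. and Iwazaki, S. (2026). On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276.
- Tran-The, H., Gupta, S., Rana, S., and Venkatesh, S. (2022). Regret bounds for expected improvement algorithms in Gaussian process bandit optimization. *AISTATS*.
- Vazquez, E. and Bect, J. (2010). Convergence properties of the expected improvement algorithm with fixed mean and covariance functions. *Journal of Statistical Planning and Inference*.
- Wang, J., Wang, H., Ng, S. H., and Petra, C. G. (2025). Bayesian optimization with expected improvement: No regret and the choice of incumbent. arXiv preprint.
- Wang, Z. and de Freitas, N. (2014). Theoretical analysis of Bayesian optimisation with unknown Gaussian process hyper-parameters. arXiv:1406.7758.
- Wendland, H. (2005). *Scattered Data Approximation*. Cambridge University Press.
- Zhou, H., Ma, X., and Blaschko, M. B. (2023). A corrected expected improvement acquisition function under noisy observations. arXiv:2310.05166.

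## A Proofs for the Location of the Queries

The auxiliary Lemmas D.1–D.4 are proved in Appendix D and use only (F1)–(F3).

### A.1 Proof of Lemma 4.1

By (F1) and Gaussian tail bounds, $\Pr(f\notin\mathcal R_t)\le\exp(-cL^2)$. By the Cauchy–Schwarz inequality, a bound of the same form holds for $\mathbb E[2\|f\|\mathbf 1\{f\notin\mathcal R_t\}]$. Markov's inequality and a union bound show that the first two conditions of $\mathcal G$ fail with probability at most $1/T$.

Let $u=T^{-4}$. Suppose that $\|f\|\le L$, that all corners have regret at least $1/T$, and that $r(x_i)\le u^2$ for some $i\le T$. Then $x_i$ is farther than $\sqrt d\,u$ from every corner, so $x_i^{(j)}\in[u,1-u]$ for some $j$. Lemma D.4(a) gives $|\partial_jf(x_i)|\le2Lu$. Since $h_T\ge c/\sqrt T$ by Lemma D.2(a), the probability that such a pair $(i,j)$ exists is at most $CT^{3/2}Lu\le1/T$.

If there is no such query, then $g_t>u^2$ in every round. Lemma D.4(b) gives
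$$\Pr(\|f\|\le L,\ g_t>u^2,\ \alpha_t<T^{-A})\le CL^dT^{8d+8-A}\le T^{-2}.$$
A union bound over the rounds proves the first claim.

The improvement $V_t(x_{t+1})$ is at most $L\delta_t$ on $Q_t$, is zero on $\mathcal R_t\setminus Q_t$, and is always at most $2\|f\|$. This gives the first part of (1). Since $\alpha_t\ge T^{-A}\ge2\varepsilon_T$, the second part follows, and $Q_t$ contains some $\tilde f$. Both $f$ and $\tilde f$ belong to $\mathcal R_t$, so they differ by at most $2L\sigma_t(x_i)$ at $x_i$ for each $i\le t+1$. Now $\tilde f(x_{t+1})>\tilde f(x_i)$ gives (2). ∎

### A.2 Proof of Lemma 4.2

With the queries fixed, we regard $M_t$ and $g_t$ as functionals of $f$. Let $u=\lambda^{10}$ and $E=\{\tilde f:\|\tilde f\|\le2L,\ g_t(\tilde f)>u^2\}$. By Lemma D.4(b),
$$\Pr\nolimits_t(E)\le\tfrac16\lambda^{-21(d+1)}\alpha_t.\tag{4}$$
If $f\in B$ and $\partial_ef(x)\ge\lambda/4$, a step of length $\lambda/(4L)$ along $e$ increases $f$ by at least $\lambda^2/(32L)$. Hence $f\in E$, which proves the first claim.

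For the second claim, fix $f\in B$ with $|\partial_ef(x)|\le\lambda/4$. Draw $w$ uniformly from $\mathcal W$, and let $f_w=f+P_wb$. We show that $f_w\in E$ with probability at least $1/2$.

By (3) and (F2), $\|P_wb\|\le1$. Thus $\|f_w\|\le2L$ and $\partial_ef_w(x)\ge\lambda/8$. A step of length $\lambda/(16L)$ along $e$ gives
$$\max f_w\ge f(x)-\tfrac32\lambda^3+\frac{\lambda^2}{256L}\ge M_t(f)+3\lambda^3 .$$
Suppose that $f_w\notin E$. Then some $i\le t$ has $f_w(x_i)\ge\max f_w-u^2$. Since $f(x_i)\le M_t(f)$, this forces $b(x_i)\ge\frac32\lambda^3$. The function $b$ is 1-Lipschitz and at most $\lambda^3$ at the corners, so $x_i^{(j)}\in[u,1-u]$ for some $j$. Lemma D.4(a) gives
$$|\partial_jf_w(x_i)|\le2Lu.\tag{5}$$

Since $\sum_ib(x_i)^2\le\sigma^2/L^2\le1$, at most $\lambda^{-6}$ indices have $b(x_i)\ge\lambda^3$. These indices do not depend on $w$. For each of them, $\partial_jf_w(x_i)$ is affine in $w$. Its coefficients of $w_0$ and $w_j$ are
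$$\partial_jb(x_i)\qquad\text{and}\qquad b(x_i)+x_i^{(j)}\partial_jb(x_i).$$
One of these has absolute value at least $\lambda^3/2$. Hence (5) holds for some such $(i,j)$ with probability at most $CLu\lambda^{-9}\le1/2$, as claimed.

By Fubini's theorem and Lemma D.4(c),
$$\tfrac12\Pr\nolimits_t\big(B,\ |\partial_ef(x)|\le\lambda/4\big)\le\mathbb E_w\Pr\nolimits_t(f+P_wb\in E)\le3\Pr\nolimits_t(E)+\varepsilon_T/2 .$$
Combining this with (4) concludes the proof. ∎

### A.3 Proof of Lemma 4.3

Let $\lambda=\rho^3$, $q=63(d+1)+1$, and $\delta=\rho^{q+2}$. By Lemma D.3(a), all but $C\delta^{-d-2}$ rounds satisfy $\delta_t\le\delta$ and $\sigma_t(x)\le\delta$. We prove (a) and (b) for these rounds, with $p_0=(q+2)(d+2)+1$. In such a round, $1/T\le\delta$ by Lemma D.2(a).

**Claim.** Suppose that $x$ is at distance at least $\rho$ from all corners, or within $\rho^{10}$ of a corner. Let $e$ be a signed coordinate direction with $x+\lambda e\in\mathcal X$ and $|\partial_ef(x)|\ge\rho$. Then
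$$\Pr\nolimits_t\big(\{\tilde f\in Q_t:\partial_e\tilde f(x)\ge-\lambda/4\}\big)\le\rho^{-q}\alpha_t.\tag{6}$$

If no $\tilde f\in Q_t$ has $|\partial_e\tilde f(x)|\le\lambda/4$, the first part of Lemma 4.2 gives (6). Otherwise, compare such an $\tilde f$ with $f\in\mathcal R_t$. This shows that $\mathrm{sd}_t(\partial_ef(x))\ge\rho/(4L)$. By (F3), there is $b_0$ with
$$\|b_0\|_t\le1,\qquad\partial_eb_0(x)\ge\rho/(4L),\qquad|b_0(x)|\le\sigma_t(x)\le\delta .$$

If $x$ is at distance at least $\rho$ from the corners, let $P(y)=\sum_jy^{(j)}(1-y^{(j)})$. Otherwise, let $P$ be the multilinear polynomial that equals $1$ at the nearby corner and $0$ at the other corners. In both cases, $P(x)\ge\rho/2$. Take $\bar b_0$ from Lemma D.1, and set $b=L^{-d-2}P\bar b_0$. Then
$$\|P_wb\|_t\le1/L,\qquad|b(x)|\le\delta,\qquad\partial_eb(x)\ge L^{-d-2}\Big(\frac{\rho^2}{8L}-C\delta\Big)\ge\lambda .$$
Moreover, $b$ vanishes at all corners except possibly the nearby one, where $|b|\le\delta+\rho^{10}\le\lambda^3$. Thus (3) holds. Both parts of Lemma 4.2, together with $\varepsilon_T\le\alpha_t$, give (6).

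**Proof of (a).** If (a) fails for $j$, the claim applies to both $e_j$ and $-e_j$. Hence $\Pr_t(Q_t)\le2\rho^{-q}\alpha_t$. Then (1) gives $\alpha_t\le2L\rho^2\alpha_t+\varepsilon_T<\alpha_t$, a contradiction.

**Proof of (b).** Apply the claim to the inward direction of each rounded coordinate. Let $Q'$ be $Q_t$ with the corresponding sets in (6) removed. Since $\varepsilon_T\le\delta_t\alpha_t$,
$$\mathbb E_t[V_t(x)\mathbf 1_{Q'}]\ge\alpha_t-dL\delta_t\rho^{-q}\alpha_t-\varepsilon_T\ge\alpha_t(1-\rho^{-q-1}\delta_t).$$
For $\tilde f\in Q'$, Taylor's theorem gives $\tilde f(x')-\tilde f(x)\ge\lambda|x-x'|/8$, while the improvement at $x$ lies in $(0,L\delta_t]$. Therefore,
$$\alpha_t\ge a_t(x')\ge\alpha_t(1-\rho^{-q-1}\delta_t)\Big(1+\frac{\lambda|x-x'|}{8L\delta_t}\Big).$$
Since $\rho^{-q-1}\delta_t\le1/2$, we obtain $|x-x'|\le16L\rho^{-q-4}\delta_t^2\le\rho^{-p_0}\delta_t^2$. ∎

## B Proof for the Almost Sure Regret Upper Bounds

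Fix a face $\Gamma$ of dimension $m\ge1$ and a number $\kappa\in(0,1/2)$. Write $\nabla_\Gamma$ for the gradient in the free coordinates. Let $\mathcal F$ be the class of functions with $\|f\|\le1/\kappa$ that have a maximizer $z\in\Gamma$ such that:

- the free coordinates of $z$ lie in $[\kappa,1-\kappa]$;
- $|\partial_jf(z)|\ge\kappa$ for every fixed coordinate $j$;
- $r(x)\ge\kappa|x-z|^2$ for all $x\in\mathcal X$.

In this appendix, the constants $c,C$ and the required size of $T$ may depend on $\kappa$. The exponents do not. Let $\theta=m/(m+2)$ and $\eta=1/(d+2)$, so that $1/3\le\theta\le1-2\eta$. Let $I_t$ be the smallest index $i\le t$ with $f(x_i)=M_t$.

### B.1 Preliminary Lemmas

**Lemma B.1.** *Almost surely, if $x^*$ is in the relative interior of $\Gamma$, then $f\in\mathcal F$ for some rational $\kappa$.*

*Proof.* By (F1), the $m$-dimensional volume of $\{y\in\Gamma:|\nabla_\Gamma f(y)|\le u\}$, divided by $u^m$, has bounded expectation. Suppose that $f|_\Gamma$ has an interior critical point $z$ with singular Hessian $H$. For every $K\ge1$ and all small $u$, this set contains
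$$\{z+y\in\Gamma:|y|\le Ku,\ |Hy|\le u/2\}.$$
The ratio therefore tends to infinity as $u\to0$. By Fatou's lemma, this event has probability zero.

For a fixed coordinate $j$, the subset on which also $|\partial_jf|\le u$ has expected volume $O(u^{m+1})$. A common zero of $\nabla_\Gamma f$ and $\partial_jf$ would make this volume at least of order $u^m$. By Fatou's lemma again, there is almost surely no such zero.

These two facts give quadratic growth near $x^*$. Uniqueness of $x^*$ and compactness extend it to $\mathcal X$. ∎

**Lemma B.2.** *For all $i\le t$ and $u>0$,*
$$\Pr\nolimits_t(\mathcal F,\ I_t=i,\ g_t\ge u)\le\frac{C\alpha_t}u,\qquad\Pr\nolimits_t(\mathcal F,\ I_t=i)\le C\Big(\frac{\alpha_t}{h_t(x_i)^2}\Big)^\theta .$$

*Proof.* Suppose that $f\in\mathcal F$, $I_t=i$, and $u\le g_t<2u$. Then $u\le C$ and $|x_i-z|\le C\sqrt u$. Since $\nabla_\Gamma f(z)=0$, we have $V_t\ge u/2$ on an $m$-dimensional ball in $\Gamma$ of radius $c\sqrt u$ around $z$.

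Integrate $a_t\le\alpha_t$ over the points of $\Gamma$ within $C\sqrt u$ of $x_i$. This bounds the posterior probability of the above event by $C\alpha_t/u$. Summing over $u,2u,4u,\dots$ gives the first claim.

If instead $g_t<u$, then $|\nabla_\Gamma f(x_i)|\le C\sqrt u$. This has posterior probability at most $C(\sqrt u/h_t(x_i))^m$. Adding the two bounds and optimizing over $u$ gives the second claim. ∎

Let $\Gamma_s$ be the set of points of $\mathcal X$ within distance $s^2$ of $\Gamma$ whose free coordinates lie in $[\kappa/2,1-\kappa/2]$. Let $S(s)$ be the set of rounds whose query lies in $\Gamma_s$ and is within distance $s$ of an earlier query in $\Gamma_s$.

**Lemma B.3.** *If $T^{-A}\le s\le1/L$, then $\mathbb E\sum_{t\in S(s)}\alpha_t\lesssim s^2$.*

*Proof.* Let $t\in S(s)$, $x=x_{t+1}$, $G_t=|\nabla_\Gamma f(x)|_\infty$, and $s'=16d^{3/2}s$. When $\|f\|\le L$, comparison with the nearby earlier query gives
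$$V_t(x)\le\sqrt d\,G_ts+3Ls^2.\tag{7}$$
Suppose also that $V_t(x)>0$ and $G_t\ge Ls'$. Then $V_t(x)\le2\sqrt d\,G_ts$. At one of the $2m$ feasible points $x\pm s'e_j$ with $j$ free, the improvement is at least $s'G_t/2\ge4dV_t(x)$. Each of these points has acquisition value at most $\alpha_t$. This case therefore contributes at most $\alpha_t/2$ to $\alpha_t=\mathbb E_tV_t(x)$.

The event $t\in S(s)$ is $\mathcal D_t$-measurable, and $\sum_tV_t(x_{t+1})\le2\|f\|$. Using (F1) for the case $\|f\|>L$, we obtain
$$\mathbb E\sum_{t\in S(s)}\alpha_t\le2\,\mathbb E\Big[\mathbf 1\{\|f\|\le L\}\sum_{t\in S(s):\,G_t<Ls'}V_t(x_{t+1})\Big]+\varepsilon_T .$$

Partition $\Gamma$ into cubes of side between $s/2$ and $s$, and thicken each by $s^2$ in the fixed coordinates to obtain a cell. Assume $\|f\|\le L$. If a cell contains a query counted on the right-hand side, then $|\nabla_\Gamma f|\le CLs$ throughout the cell. By (F1), applied at the center of each cube, the expected number of such cells is at most $Cs^{-m}(Ls)^m=CL^m$.

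In such a cell, $f$ oscillates by at most $CLs^2$. The first counted query contributes at most $CLs^2$ by (7). The later ones contribute at most the oscillation in total, because $V_t(x_{t+1})=M_{t+1}-M_t$. The bound is thus $CL^{m+1}s^2+\varepsilon_T$. ∎

**Lemma B.4.** *Suppose that $t\le T$, $\bar x\in\mathcal X$, $t\varrho^4\ge1$, and $\sum_{i\le t}|x_i-\bar x|^2\le t\varrho^2$. Then*
$$\sum_{i\le t:\,|x_i-\bar x|\le\varrho}\frac{\sigma_t^2(x_i)}{h_t(x_i)^{2\theta}}\le CL\varrho^{-2\theta}(t\varrho^4)^{1-\eta}.$$

*Proof.* The right-hand side increases with $\varrho$, so we may assume $\varrho\le\sqrt d$. For every index in the sum, Lemma D.2(a) gives
$$h_t(x_i)^{-2\theta}\le C(t\varrho^2)^\theta=C\varrho^{-2\theta}(t\varrho^4)^\theta.\tag{8}$$
For the SE kernel, Lemma D.3(c) bounds the sum of the variances by $CL(t\varrho^4)^\eta$. This suffices because $\theta+\eta\le1-\eta$.

For the Matérn kernel, let $w_0$ be the largest power of two not exceeding $\min\{\varrho,1\}$. Let $w_i$ be the largest power of two $w\le w_0$ such that at most $w^{-2\nu}$ of the first $t$ queries lie within $w$ of $x_i$.

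For each $w$, partition $\mathcal X$ into cubes of diameter between $w/2$ and $w$. Consider the cubes that contain an index of the sum with $w_i=w$. There are at most $C(\varrho/w)^d$ of them. By Lemma D.3(b), the variances in each sum to at most $CL$. For $w=w_0$, (8) now gives the required bound.

For $w<w_0$, each such cube has more than $(2w)^{-2\nu}$ queries within distance $2w$. Thus there are also at most $Ctw^{2\nu}$ such cubes. By Lemma D.2(c), their contribution is at most
$$CL\,(tw^{2\nu})^{1-\eta}(\varrho/w)^{d\eta}\,w^{-2\theta(\nu-1)}=CL\,t^{1-\eta}\varrho^{d\eta}w^\beta,$$
where $\beta=2\nu(1-\eta-\theta)+2\theta-d\eta\ge1$. The sum over $w$ is geometric. Finally, $\nu>2$ gives $\beta+d\eta\ge4(1-\eta)-2\theta$, which is the required exponent of $\varrho$. ∎

### B.2 Proof of Theorem 4.1

We work on the event $\{f\in\mathcal F\}\cap\mathcal G$. For $f\in\mathcal F$, every corner has regret at least $\kappa^3$, so Lemma 4.1 applies. Steps 1 and 2 each exclude a further event of probability at most $L^{-2}$.

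**Step 1: few queries have regret above $\rho_1^2/4$.** Let $\lambda=\rho_1^2/(20L)$, and let $\tau_0$ be the first round with $\alpha_t\le a_0:=L^{-p}$. By Lemma D.3(a), at any time at most $C\lambda^{-d-2}$ queries have $\sigma_t(x_i)>\lambda$.

Consider the event that $\tau_0$ exists, $f\in\mathcal F$, and $\max\{\sigma_{\tau_0}(x_{I_{\tau_0}}),g_{\tau_0}\}>\lambda$. By Lemmas B.2, D.2(b), and D.4(b), its probability is at most
$$C\lambda^{-d-2}\big(a_0L^{2d+4}\lambda^{-2}\big)^\theta+CL^d\lambda^{-d-1}a_0 .$$
We choose $p$ so that this is at most $L^{-2}$, and exclude the event.

By (1) and Lemma D.3(a), $\tau_0$ exists and $\tau_0\lesssim1$. By (2), every round $t\ge\tau_0$ with $\sigma_t(x_{t+1})\le\lambda$ has $r(x_{t+1})\le5L\lambda$. Hence
$$\#\{t:r(x_{t+1})>\rho_1^2/4\}\lesssim1.\tag{9}$$

**Step 2: simultaneous bounds.** Let $\mathcal Q$ be the set of powers of two in $[T^{-A},T]$. For $a,n_0\in\mathcal Q$, let $\tau=\tau(a,n_0)$ be the first round $t\ge n_0$ with $\alpha_t\le a$. Let $\bar x$ be the mean of $x_1,\dots,x_\tau$. Consider the following statements:
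$$\sum_{t\in S(s)}\alpha_t\lesssim s^2,\tag{10}$$
$$g_\tau\lesssim\tau a,\tag{11}$$
$$\sigma_\tau^2(x_{I_\tau})\lesssim(a/\varrho^2)^\theta(\tau\varrho^4)^{1-\eta}.\tag{12}$$
We require (10) for all $s\in\mathcal Q$ with $s\le1/L$. We require (11) whenever $\tau$ exists and $f\in\mathcal F$. In that case, we also require (12) for every $\varrho\in\mathcal Q$ such that $(\tau,\bar x,\varrho)$ satisfies the hypotheses of Lemma B.4 and $|x_{I_\tau}-\bar x|\le\varrho$.

With suitable powers of $L$, each statement fails with probability at most $L^{-6}$. For (10), apply Markov's inequality to Lemma B.3. For (11), sum the first bound of Lemma B.2 over $i\le\tau$. For (12), combine the second bound of Lemma B.2 with Lemma B.4, and apply Markov's inequality given $\mathcal D_\tau$. Conditioning is valid because $\tau$ is a stopping time. There are $O(L^3)$ statements, so all hold outside an event of probability at most $L^{-2}$.

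The rest of the argument, until the last paragraph, is deterministic.

**Step 3: many good queries force small acquisition values.** Let $T^{-1/4}\le\rho\le\rho_1$. Take any $n\ge L^{p_1}$ rounds with $r(x_{t+1})\le\rho^2$, where $p_1$ is sufficiently large. We show that all but $n/4$ of them satisfy
$$\alpha_t\lesssim\rho^2n^{-1-2/m}.\tag{13}$$

Their queries lie within $C\rho\le\rho_0^{10}$ of $z$. Let $\Lambda=\rho_0^{-p_0}$. Apply Lemma 4.3(b) at scale $\rho_0$, with $x'$ the projection onto $\Gamma$, and apply Lemma D.3(a). After discarding at most $n/16$ rounds, we have
$$\delta_t\le\frac1{16\Lambda},\qquad\mathrm{dist}(x_{t+1},\Gamma)\le\Lambda\delta_t^2 .$$

The remaining queries with $\delta_t\in(\delta,2\delta]$ are $\delta$-separated and lie within $\delta/8$ of $\Gamma$. There are at most $C(1+\rho/\delta)^m$ of them. Let $s_0=C'\rho n^{-1/m}$ for a large constant $C'$. Summing over dyadic $\delta$ shows that at most $n/16$ remaining rounds have $\delta_t>s_0$. We discard these too.

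Choose $s\in\mathcal Q$ between $\sqrt\Lambda s_0$ and $2\sqrt\Lambda s_0$. For large $p_1$, we have $s\le1/L$. All remaining queries lie in $\Gamma_s$. Those from rounds outside $S(s)$ are $s$-separated, so their number is at most $C(1+\rho/s)^m\le n/16$. By (10), all but $n/16$ rounds of $S(s)$ have $\alpha_t\lesssim s^2/n$. This proves (13).

**Step 4: a self-bounding inequality.** For each power of two $\rho$, let $n(\rho)$ be the number of rounds with $\rho^2/4<r(x_{t+1})\le\rho^2$. We show that
$$Y:=\max_\rho\rho^4n(\rho)\lesssim1 .$$
Suppose that $Y\ge L^{p_2}$ for a sufficiently large $p_2$. Let $\rho$ attain the maximum, and write $n=n(\rho)$. By (9), $\rho\le\rho_1$. Also, $n\ge Y$ and $\rho\ge T^{-1/4}$.

By Lemma D.3(c), all but $n/8$ of these $n$ rounds satisfy $\sigma_t^2(x_{t+1})\lesssim Y^{1-\eta}/n$. By Step 3, we can choose one such round with $t\ge n/2$ that also satisfies (13). We claim that some $i\le t$ has
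$$r(x_i)\le\rho^2/8,\qquad\sigma_t^2(x_i)\lesssim Y^{1-\eta}/n.\tag{14}$$

If at least $n$ of the first $t$ queries have regret at most $\rho^2/8$, then (14) follows by applying Lemma D.3(c) to $n$ of them.

Otherwise, the bounds $n(\rho')\le Y/\rho'^4$ for $\rho'\ge\rho/2$ give
$$t\le Cn,\qquad\sum_{i\le t}|x_i-z|^2\le\kappa^{-1}\sum_{i\le t}r(x_i)\le Cn\rho^2 .$$
Choose $a,n_0\in\mathcal Q$ with $\alpha_t\le a\le2\alpha_t$ and $n/4\le n_0\le n/2$. Then $\tau=\tau(a,n_0)$ lies in $[n/4,t]$. By (11) and (13), $g_\tau\lesssim\rho^2n^{-2/m}$. For large $p_2$, this implies $g_\tau\le\rho^2/8$.

Both $x_{I_\tau}$ and $\bar x$ are now within $C\rho$ of $z$. Moreover, $\sum_{i\le\tau}|x_i-\bar x|^2\le C\tau\rho^2$ and $\tau\rho^4\ge Y/4\ge1$. Thus (12) applies with some $\varrho\in[\rho,C\rho]$. Since $(1+2/m)\theta=1$, it gives $\sigma_\tau^2(x_{I_\tau})\lesssim Y^{1-\eta}/n$. Posterior variances do not increase, so (14) holds with $i=I_\tau$.

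Inserting (14) into (2) yields $\rho^4\lesssim Y^{1-\eta}/n$. That is, $Y\lesssim Y^{1-\eta}$, and hence $Y\lesssim1$.

**Step 5: conclusion.** Summing over the scales,
$$R_T\le C+\sum_\rho\rho^2\min\{T,Y/\rho^4\}\le C+C\sqrt{TY}\lesssim\sqrt T .$$
There is also a $\rho$ with $T^{-1/4}\le\rho\lesssim T^{-1/4}$ such that at least $T/2$ rounds have regret at most $\rho^2$. By Step 3, some round has $\alpha_t\lesssim T^{-3/2-2/m}$. Then (11) with $n_0=1$ gives $g_T\lesssim T^{-1/2-2/m}$.

The probability that $f\in\mathcal F$ and either bound fails is at most $3/T+2L^{-2}$. This is summable along $T=2^j$, so the Borel–Cantelli lemma applies. Monotonicity of $R_T$ and $g_T$ extends the bounds to all large $T$. A union over the faces and the rational $\kappa$, together with Lemma B.1, concludes the proof. ∎

## C Proof for the Expected Regret Lower Bounds

We prove Theorem 4.2. Let
$$\psi(s)=-s(s-\tfrac34)^2,\qquad f_0(x)=\sum_{j=1}^d\psi(x^{(j)}).$$
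On $[0,1]$, the function $\psi$ has maximum $0$, attained at $0$ and $3/4$, and $\psi(1)=-1/16$. Its derivative is $\psi'(s)=-3(s-\frac14)(s-\frac34)$.

Let $\mathcal U=\{f:\|f-f_0\|<r_0\}$ for a sufficiently small constant $r_0$. Every $f\in\mathcal U$ has the following properties:

- it decreases in each coordinate on $[0,1/8]^d$;
- all its partial derivatives have absolute value at least $1/4$ in a fixed neighborhood of each corner;
- every corner other than $0$ has regret at least $1/32$.

**Step 1: near ties are not rare.** For small $\Delta>0$, define
$$E_\Delta=\{f\in\mathcal U,\ \Delta/2\le r(0)\le\Delta\}.$$
We show that $\Pr(E_\Delta)\ge c\Delta$. Let
$$D(f)=\max\{f(y):y\in\mathcal X\setminus[0,1/8)^d\}-f(0).$$
On $\mathcal U$, we have $r(0)=\max\{D(f),0\}$. Also, $D(f_0)=0$.

Write $f=f^\perp+\xi\,k(\cdot,0)$, where $\xi=f(0)\sim\mathcal N(0,1)$ is independent of $f^\perp$. The map $f\mapsto f^\perp$ is continuous and fixes $f_0$. By (F3), the event $\|f^\perp-f_0\|<r_1$ has positive probability for every $r_1>0$.

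Given such an $f^\perp$, the value of $D$ at $\xi=0$ lies in $[-r_1,r_1]$. Its difference quotients in $\xi$ lie in $[-1,-c]$, because $0\le k(y,0)\le1-c$ outside $[0,1/8)^d$. Hence the values of $\xi$ with $D\in[\Delta/2,\Delta]$ form an interval of length at least $\Delta/2$, on which $|\xi|\le C(r_1+\Delta)$. For a small constant $r_1$, these values give $f\in\mathcal U$. This proves $\Pr(E_\Delta)\ge c\Delta$.

**Step 2: stationary points.** Call $x$ *$\rho$-stationary* if it has at least one coordinate in $[\rho,1-\rho]$, and $|\partial_jf(x)|<\rho$ for every such coordinate. For $f\in\mathcal U$ and small $\rho$, such a point is within $C(r_0+\rho)$ of some $\zeta\in\{0,\frac14,\frac34,1\}^d$ that is not a corner.

The point $\zeta$ is a nondegenerate critical point of $f_0$ restricted to the face $\Gamma$ that contains it in its relative interior. For small $r_0$, the inverse function theorem gives a critical point $z_\zeta$ of $f|_\Gamma$ near $\zeta$. It also gives $|\nabla_\Gamma f(y)|\ge c|y-z_\zeta|$ in a fixed neighborhood of $\zeta$ in $\Gamma$. Projecting $x$ onto $\Gamma$ moves it by at most $\sqrt d\,\rho$, so $|x-z_\zeta|\le C\rho$.

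Thus there is a set $Z=Z(f)$ of at most $4^d$ points, each at distance at least $1/8$ from $0$, such that every $\rho$-stationary point is within $C\rho$ of $Z$. On $E_\Delta$, the maximizer is not a corner. It is therefore $\rho$-stationary for all small $\rho$, so $x^*\in Z$.

**Step 3: the queries concentrate at $Z$.** We work on $E_\Delta\cap\mathcal G$. First, consider the rounds whose query is within $\rho_0^{10}$ of a given corner $v$. By Lemma 4.3(b) at scale $\rho_0$ and Lemma D.3(a), all but $\lesssim1$ of them satisfy
$$|x_{t+1}-v|\le\rho_0^{-p_0}\delta_t^2\le\delta_t/3 .$$
In such a round, every earlier query is at distance at least $2\delta_t/3$ from $v$. Thus the distance from $v$ to the set of queries at least halves. By (1), it was at least $T^{-A-2}$ before the round. This happens at most $CL$ times, so only $\lesssim1$ queries lie within $\rho_0^{10}$ of a corner.

Now let $\rho\le\rho_1$. A query that is not $\rho$-stationary either lies within $\rho_0^{10}$ of a corner or violates Lemma 4.3(a). Hence, for some exponent $p_3$,
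$$\#\{i\le T:\mathrm{dist}(x_i,Z)>C\rho\}\le\rho^{-p_3}\qquad\text{for all }0<\rho\le\rho_1.\tag{15}$$

Choose an integer $q$ with $4q>p_3$, and define
$$b(y)=\phi(y)\prod_{z\in Z}|y-z|^{2q}.$$
By (F2), $\|b\|_{\mathcal H}\le C$. Moreover, $b(0)\ge c$, $b(x^*)=0$, and $b(y)^2\le C\,\mathrm{dist}(y,Z)^{4q}$. Summing (15) over dyadic scales gives
$$\sum_{i\le T}b(x_i)^2\le C\rho_1^{-p_3}+C\sum_{j\ge0}(2^{-j}\rho_1)^{4q-p_3}.$$
Therefore $\|b\|_T\le L^{p_4}$ for an exponent $p_4$ that does not depend on $\Delta$.

**Step 4: from uncertainty to regret.** Set $\Delta=L^{-p_4-1}$. By Step 1 and Lemma 4.1, $\Pr(E_\Delta\cap\mathcal G)\ge c\Delta$. Let $\mathcal Y$ be a fixed grid of at most $C\Delta^{-d}$ points that contains $0$. Take its mesh to be a sufficiently small constant multiple of $\Delta$. For $y\in\mathcal Y$, define
$$W_y=f(y)-f(\hat x_T),\qquad s_y=\mathrm{sd}_T(W_y).$$

On $E_\Delta\cap\mathcal G$, let $y^*$ be a grid point nearest to $x^*$. Both $0$ and $y^*$ have regret at most $\Delta$, and $b(0)-b(y^*)\ge c$. Hence one $y\in\{0,y^*\}$ satisfies
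$$W_y\ge-\Delta,\qquad s_y\ge\frac{|b(y)-b(\hat x_T)|}{\|b\|_T}\ge\Delta .$$
Here we used (F3), which holds for every $b\in\mathcal H$, so the dependence of $b$ on $f$ is harmless. It follows that some fixed $y\in\mathcal Y$ has
$$\Pr(W_y\ge-s_y,\ s_y\ge\Delta)\ge c\Delta^{d+1}.$$

Given $\mathcal D_T$, the variable $W_y$ is Gaussian. Shifting its mean by $2s_y$ and applying the Cauchy–Schwarz inequality to the likelihood ratio gives
$$\Pr\nolimits_T(W_y\ge-s_y)^2\le\exp(4)\Pr\nolimits_T(W_y\ge s_y).$$
Since $r(\hat x_T)\ge(W_y)_+$, Jensen's inequality yields
$$\mathbb E[r(\hat x_T)]\ge\exp(-4)\,\Delta\,\mathbb E\big[\mathbf 1\{s_y\ge\Delta\}\Pr\nolimits_T(W_y\ge-s_y)^2\big]\ge c\Delta^{2d+3}.$$
This is the first bound.

The query $x_{t+1}$ is $\mathcal D_t$-measurable, so the first bound applies to it at horizon $t$. Summing over $T/2\le t<T$ and increasing $p$ by one gives the second bound. ∎

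## D Auxiliary Lemmas

Throughout this appendix, $1\le t\le T$.

**Lemma D.1.** *If $\|b\|_t\le1$, there is $\bar b\in\mathcal H$ such that $\|\bar b-b\|\le1/T$ and*
$$\|P\bar b\|_t\le CL^{(d+2)/2}\max_{\mathcal X}|P|$$
*for every polynomial $P$ of degree at most $d+2$.*

*Proof.* For the Matérn kernel, take $\bar b=b$, since multiplication by a polynomial is bounded on a Sobolev space.

For the SE kernel, keep the terms with $|n|\le L$ in the basis of (F2). We have $\|\phi_n\|^2\le C^{|n|+1}/n!$. By the Cauchy–Schwarz inequality,
$$\|\bar b-b\|^2\le C\sum_{j>L}\frac{(Cd)^j}{j!}\le T^{-2}.$$
The identity $y^{(j)}\phi_n=\ell\sqrt{n_j+1}\,\phi_{n+e_j}$ gives the required bound on $\|P\bar b\|_{\mathcal H}$.

In both cases, $\sum_{i\le t}\bar b(x_i)^2\le2\sigma^2+2/T$, which bounds the remaining part of the norm. ∎

**Lemma D.2.** *For every $x\in\mathcal X$, the following hold.*

*(a) $\sigma_t(x)\ge c/\sqrt t$ and $h_t(x)^{-2}\le C\big(1+\sum_{i\le t}|x_i-x|^2\big)$.*

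*(b) $h_t(x)\ge L^{-d-2}\sigma_t(x)$.*

*(c) For the Matérn kernel, if $w\le1$ and at most $w^{-2\nu}$ of the first $t$ queries lie within $w$ of $x$, then $h_t(x)\ge cw^{\nu-1}$.*

*Proof.* We insert test functions into (F3). Let $e$ be a unit vector.

(a) Use $\phi(y)$ and $\langle e,y-x\rangle\phi(y)$.

(b) Take $b$ with $\|b\|_t\le1$ and $b(x)=\sigma_t(x)$, and use $\langle e,y-x\rangle\bar b(y)$. Its derivative along $e$ at $x$ is at least $\sigma_t(x)-1/T\ge\sigma_t(x)/2$. Lemma D.1 bounds its norm.

(c) Use $\langle e,y-x\rangle\chi((y-x)/w)$, where $\chi$ is smooth, supported in the unit ball, and $\chi(0)=1$. By scaling, its squared Sobolev norm is at most $Cw^{2-2\nu}$. The sum of its squared values at the queries satisfies the same bound. ∎

**Lemma D.3.** *For the SE kernel, set $\nu=d^2+2$ in this lemma. Let $J\subset\{1,\dots,T\}$.*

*(a) For $\delta\in(0,1)$, all but $C\delta^{-d-2}$ rounds satisfy $\delta_t\le\delta$ and $\sigma_t(x_{t+1})\le\delta$.*

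*(b) If $\{x_i\}_{i\in J}$ has diameter at most $w$, then $\sum_{i\in J}\sigma_{i-1}^2(x_i)\le C(L+|J|w^{2\nu})$.*

*(c) If $\{x_i\}_{i\in J}$ lies in a ball of radius $\varrho$, then $\sum_{i\in J}\sigma_{i-1}^2(x_i)\le CL(1+|J|\varrho^4)^{d/(2\nu+d)}$.*

The exponent in (c) is at most $1-\frac1{d+2}$ for both kernels, and at most $\frac1{d+2}$ for the SE kernel. Parts (b) and (c) also hold with $\sigma_t(x_i)$ in place of $\sigma_{i-1}(x_i)$ when $t\ge\max J$, since posterior variances do not increase.

*Proof.* (a) Partition $\mathcal X$ into at most $C\delta^{-d}$ cells of diameter at most $c\delta$. Suppose that the cell of $x_{t+1}$ already holds $4\sigma^2/\delta^2$ queries. Every $b$ with $\|b\|_t\le1$ has $|b|\le\delta/2$ at one of them. Since $b$ is $C$-Lipschitz, $|b(x_{t+1})|\le\delta$ for small $c$. Now use (F3) and count the other rounds.

(b) Let $K_J$ be the kernel matrix of these inputs. Dropping the observations outside $J$ only increases the variances. Lemmas 5.3 and 5.4 of Srinivas et al. (2010) then give
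$$\sum_{i\in J}\sigma_{i-1}^2(x_i)\le C\log\det(I+\sigma^{-2}K_J).$$

Let $\mu$ be the spectral probability measure of $k$. It satisfies $\mu(|\omega|>u)\le Cu^{-2\nu}$. Fix one of the inputs $x_0$ and an integer $n>\nu$. The matrix $K_J$ is the Gram matrix in $L^2(\mu)$ of the functions $\exp(\mathrm i\langle\omega,x_i-x_0\rangle)$.

Approximate each of these functions by its Taylor polynomial of degree $n-1$ on $|\omega|\le1/w$, and by zero elsewhere. The approximants have bounded norms and span a space of dimension at most $C$. Each error has squared norm at most
$$\int\min\{1,w|\omega|\}^{2n}\,d\mu(\omega)\le Cw^{2\nu}.$$
Thus $K_J\preceq2K'+2K''$, where $K'$ and $K''$ are positive semidefinite, $K'$ has rank at most $C$ and trace at most $C|J|$, and $\mathrm{tr}\,K''\le C|J|w^{2\nu}$. The claim follows from
$$\log\det(I+\sigma^{-2}K_J)\le\log\det(I+2\sigma^{-2}K')+2\sigma^{-2}\,\mathrm{tr}\,K''.$$

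(c) We may assume $\varrho\le\sqrt d$. Cover the ball by $Cq^d$ sets of diameter $\varrho/q$, where $q=\lceil(1+|J|\varrho^4)^{1/(2\nu+d)}\rceil$. Apply (b) to each set and use $\varrho^{2\nu}\le C\varrho^4$. ∎

**Lemma D.4.** *Let $0<u\le1$.*

*(a) If $\|\tilde f\|\le2L$, $\tilde f(y)\ge\max\tilde f-u^2$, and $y^{(j)}\in[u,1-u]$, then $|\partial_j\tilde f(y)|\le2Lu$.*

*(b) $\Pr_t(\|f\|\le2L,\ g_t>u)\le CL^du^{-d-1}\alpha_t$.*

*(c) If $\|b\|_t\le1/L$, then $\Pr_t(f+b\in E)\le3\Pr_t(f\in E)+\varepsilon_T/2$ for every Borel set $E\subset C^2(\mathcal X)$.*

*Proof.* (a) Taylor's theorem at $y\pm ue_j$ gives $u|\partial_j\tilde f(y)|-Lu^2\le u^2$.

(b) On this event, $V_t\ge u/2$ at all points of $\mathcal X$ within $u/(4L)$ of $x^*$. These points have volume at least $c(u/L)^d$. Integrate $a_t\le\alpha_t$ over $\mathcal X$.

(c) By the Cameron–Martin theorem (Bogachev, 1998), the posterior law of $f+b$ has density $\exp(N-\|b\|_t^2/2)$ with respect to that of $f$. Under the shifted law, $N\sim\mathcal N(\|b\|_t^2,\|b\|_t^2)$. The density is at most $3$ when $N\le1$, and the shifted probability of $N>1$ is at most $\exp(-L^2/4)\le\varepsilon_T/2$. ∎
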